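# The Price of Memory in Sharpness-Aware Minimization: A Tight Trade-off with Gradients and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) evaluates gradients at perturbed weights, and several variants save memory by keeping the perturbation low-rank or sparse. We show that this saving has an unavoidable price. Consider a model with $d$ weights and any method that describes its perturbations by $s$ numbers and evaluates $T$ gradients on each fresh sample. If $sT\le d^{1-\delta}$, the method needs $d^{\Omega(\log d)}$ samples to minimize the stochastic SAM objective within a constant factor. This holds even when every sample loss is a well-conditioned convex quadratic in the perturbed weights. Both the threshold and the sample bound are tight: on the same problems, one sample suffices when $sT\gtrsim d\log d$, and $d^{O(\log d)}$ samples suffice when $s,T=O(\log d)$. We prove the same sample lower bound for the nuclear norm objective of νSAM, with indefinite sample Hessians. We also obtain an unconditional, nearly tight lower bound for estimating a top eigenvalue from Kronecker matrix-vector products.

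## 1 Introduction

SAM (Foret et al., 2021) seeks weights $x\in\mathbb R^d$ whose loss stays small under a worst-case perturbation. Each step draws a sample $\xi$, computes a perturbation $\varepsilon$ from it, and updates

$$x\leftarrow x-\gamma\nabla f(x+\varepsilon,\xi).\tag{1}$$

The perturbation is as large as the model. Pethick et al. (2025) asked whether its memory cost can be removed without extra computation. Their method, νSAM, uses a nuclear norm constraint, so that the perturbation of an $n\times n$ layer has rank one and occupies $2n$ numbers. It performs comparably to SAM in their experiments. Their guarantees, however, concern the loss and say nothing about sharpness.

Low rank is one of many possible formats, and a better format or a few more ascent steps might conceivably recover whatever compression loses. We therefore ask:

*Can any method with compressed perturbations minimize sharpness at a cost close to that of dense perturbations?*

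We prove that none can. Our contributions are as follows (see Table 1).

- We give a lower bound for low-rank, sparse, quantized and tensor formats at once. Unless the memory $s$ and the number $T$ of gradients per sample satisfy $sT\ge d^{1-o(1)}$, a superpolynomial number of samples is needed. The method may use any update rule and unlimited computation, and may remember everything it has seen.
- We give matching upper bounds on the same problem class. The sample complexity falls from $d^{\Theta(\log d)}$ to one at $sT=d^{1\pm o(1)}$. For the format of νSAM this happens at $n^{1\pm o(1)}$ gradients per sample, which is the factor saved in memory.
- We show that changing the objective to fit the format does not remove the difficulty. The nuclear norm objective needs superpolynomially many samples when $T\le n^{1-\delta}$, even with dense perturbations.
- We remove the conditioning assumption from the top-eigenvalue lower bound of Meyer et al. (2025) for Kronecker queries, and determine the correct exponent.

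Table 1: Samples needed for a constant-factor approximation on the problems of Section 3.2. In the last row $d=n^2$ and the sample Hessians are indefinite.

| Norm in the objective | Perturbations | Gradients per sample | Samples |
|---|---|---|---|
| Euclidean | dense | $O(\log d)$ | $1$ |
| Euclidean | blocks of $s$ weights | $O(d\log d/s)$ | $1$ |
| Euclidean | any format of size $s$ | $\le d^{1-\delta}/s$ | $d^{\Omega(\log d)}$ |
| Euclidean | single weights | $O(\log d)$ | $d^{O(\log d)}$ |
| nuclear | arbitrary | $\le n^{1-\delta}$ | $d^{\Omega(\log d)}$ |

**Limitations** The bounds are worst-case and asymptotic, and concern optimization rather than test error. The dense method in Table 1 takes $O(\log d)$ ascent steps, where standard SAM takes one. Each sample is used in a single step. Some restriction of this kind is necessary, since a method that moves the weights while holding a sample fixed can use the weights themselves as a dense perturbation.

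## 2 Related work

**Memory-efficient SAM** Besides low rank, proposed formats include sparse masks (Mi et al., 2022) and normalization layers only (Mueller et al., 2023). Zhong et al. (2026) study perturbations in the spectral norm. We know of no earlier lower bound on the memory of the perturbation.

**Sharpness** In the full-batch setting, the iterates of SAM align with the top Hessian eigenvector over many steps (Bartlett et al., 2023; Wen et al., 2023). We study the per-batch objective, known as $m$-sharpness (Foret et al., 2021), in which each sample has its own worst direction. Luo et al. (2024) add an estimate of the top eigenvector to SAM. Islamov et al. (2026) estimate sharpness in general norms by Frank–Wolfe and note the lack of global guarantees.

**Matrix-vector complexity** Simchowitz et al. (2018) use spiked Gaussian matrices to prove logarithmic lower bounds for unrestricted adaptive queries. We use the same kind of ensemble and likelihood ratio. Li & Woodruff (2016) treat non-adaptive sketches. The closest work is Meyer et al. (2025), whose lower bounds for Kronecker queries are exponential in the tensor order but assume well-conditioned queries. Our bound covers general formats without this assumption, and makes the distinguishing advantage superpolynomially small. Raz (2016) and Marsden et al. (2022) prove trade-offs that restrict the whole state of an algorithm, whereas we restrict only its perturbations.

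**Techniques** Moment matching is a classical source of lower bounds (Lepski et al., 1999). Anari et al. (2018) construct spectra with equal low moments and very different maxima. Bounding a Taylor remainder of a log-partition function in the complex plane follows Barvinok (2016). We expand the Hamilton–Jacobi equation (cf. Brydges & Kennedy, 1987) by iterating on shrinking balls (cf. Nirenberg, 1972). Covering bounds for polynomial images appear in Zhang & Kileel (2023).

## 3 Problem formulation

The stochastic objective behind (1) is

$$F(x,\theta)=\mathbb E_\xi\max_{\|\varepsilon\|\le\rho}f(x+\varepsilon,\theta,\xi),\tag{2}$$

where $\rho>0$ and $\theta\in\mathbb R$ is an unperturbed parameter, like a bias in νSAM. A point is an *$\alpha$-approximate minimizer* if its value is at most $\alpha\inf F$.

### 3.1 Perturbation formats

**Definition 3.1.** A *format of size $s$* is a subset of $\mathbb R^d$ covered by the images of at most $2^s$ polynomial maps $\mathbb R^s\to\mathbb R^d$ of degree at most $d$.

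A perturbation is thus described by $s$ bits and $s$ real numbers of unlimited precision. Examples include:

- the perturbations of νSAM on layers of shape $n_i\times m_i$, with $s=\sum_i(n_i+m_i)$;
- a fixed mask on $s$ weights, or any $s$-bit codebook;
- all $j$-sparse vectors, with $s=j\lceil\log_2d\rceil$;
- Kronecker products of $p$ vectors in $\mathbb R^n$, with $s=np$.

An *$(s,T)$-method* is any randomized procedure of the following form. Every choice may depend on all earlier observations, so warm starts, momentum and learned masks are included.

> **Algorithm 1** A general $(s,T)$-method
>
> **Repeat** $N$ times
> 1. Choose weights $x\in\mathbb R^d$ and a format $\mathcal F$ of size $s$.
> 2. Draw a fresh sample $\xi$, which is accessible only through step 3.
> 3. For $T$ rounds, choose $\varepsilon\in\mathcal F$ and $\theta\in\mathbb R$, and observe $f(x+\varepsilon,\theta,\xi)$ and its full gradient.
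>
> **Return** any point $(x,\theta)$.

The only property of formats that we need is that they span few subspaces, however ill-conditioned the spanning vectors are.

**Lemma 3.2.** *Let $\mathcal F$ be a format of size $s$ and let $sT\le d$. The set of orthogonal projectors onto spans of $T$ linearly independent elements of $\mathcal F$ has a $1/d$-net in operator norm of cardinality at most $\exp(CsT\log d)$, for an absolute constant $C$.*

### 3.2 A valley of minima

A sample is a pair $\xi=(H_1,H_2)$ of symmetric matrices, and

$$f(x,\theta,\xi)=\tfrac12x^\top H(\theta)x,\qquad H(\theta)=\cos^2\!\theta\,H_1+\sin^2\!\theta\,H_2.\tag{3}$$

In all our instances the line $x=0$ minimizes the expected loss, and the task is to find a flat point on it. Averaging over the two signs gives, for every $x$ and $u$,

$$\max_{\pm}f(x\pm\rho u,\theta,\xi)\ge f(x,\theta,\xi)+\tfrac{\rho^2}2u^\top H(\theta)u.\tag{4}$$

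## 4 Complexity analysis

Throughout, $\delta\in(0,1)$ is fixed, $c,C>0$ depend only on $\delta$, and $d$ is sufficiently large in terms of $\delta$. We begin with the Euclidean norm in (2).

**Assumption 4.1.** *There are unknown constants $\Lambda_1,\Lambda_2>0$ such that, almost surely, $H_i\succeq0$ and $\Lambda_i\le\lambda_{\max}(H_i)\le2\Lambda_i$ for $i=1,2$.*

Under this assumption a single sample determines the sharpness up to a constant factor. The difficulty lies in extracting it.

**Theorem 4.2.** *Let $16\le\alpha\le d^c$. There are two problems of the form (3), satisfying Assumption 4.1 and $I\preceq H_i\preceq C\alpha I$, with the following property. If an $(s,T)$-method with $sT\le d^{1-\delta}$ returns an $\alpha$-approximate minimizer with probability at least $2/3$ on each of them, then*

$$N\ge d^{\,c\log d/\log\alpha}.$$

**Theorem 4.3.** *Suppose Assumption 4.1 holds. Let $\alpha\ge16$ and $J=\lceil2\log(2d)/\log(\alpha/8)\rceil$. An $\alpha$-approximate minimizer of a problem of the form (3) can be found with probability at least $2/3$ using either*

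1. *any $s\ge\log_2d$, with $T=2J\lceil d/s\rceil$ and $N=1$; or*
2. *$s=\lceil\log_2d\rceil$, with $T=2J$ and $N=100(2d)^{2J}$.*

*For $x\in\mathbb R^{n\times n}$, both can be done with rank-one perturbations, taking $T=2Jn$ in the first case.*

*Remark* 4.4. For constant $\alpha$, these theorems give the first four rows of Table 1. The separation persists when the dense method has a constant gradient budget. For $\alpha=d^{1/j}$ with $j$ a large constant, dense perturbations need $O(j)$ gradients in total, while every method with $sT\le d^{1-\delta}$ needs $d^{\Omega(j)}$ samples.

The νSAM method changes the norm in (2) as well as the format. The next result concerns that objective.

**Theorem 4.5.** *Let $x\in\mathbb R^{n\times n}$, $d=n^2$ and $16\le\alpha\le d^c$, and take the nuclear norm in (2). There are two problems of the form (3), with $\mathbb EH_i\succeq0$, on which the conclusion of Theorem 4.2 holds for every method with $T\le n^{1-\delta}$, even if its perturbations are unrestricted.*

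The sample Hessians in Theorem 4.5 are indefinite. Their negative curvature over the nuclear ball never exceeds their positive curvature. Under the analogous condition for the Euclidean ball, the power method estimates the sharpness within a constant factor from $O(\log d)$ products.

Theorem 4.2 rests on a statement about a single matrix, which has a consequence in numerical linear algebra.

**Corollary 4.6.** *Let $d=n^p$ and $16\le\alpha\le d^c$. Suppose a randomized adaptive algorithm accesses $H\in\mathbb R^{d\times d}$ through products $H(v_1\otimes\dots\otimes v_p)$ with $v_i\in\mathbb R^n$. If for every $H\succeq0$ it returns a value in $[\lambda_{\max}(H),\alpha\lambda_{\max}(H)]$ with probability at least $2/3$, then it needs at least $d^{1-\delta}/(np)$ products in the worst case.*

This is nearly tight. Every vector is a sum of $d/n$ Kronecker products, so the power method needs $O(d\log d/n)$ of them.

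## 5 The hard instances

We hide one of two spectra in Gaussian noise. They have the same low moments but very different maxima.

**Lemma 5.1.** *For integers $\beta\ge2$ and $q\ge1$, there are $k\le(2e\beta)^q$ and $\lambda^\flat,\lambda^\sharp\in[0,\infty)^k$ such that $\max_j\lambda^\flat_j=1$, $\max_j\lambda^\sharp_j=\beta$, and*

$$\sum_j(\lambda_j^\flat)^l=\sum_j(\lambda_j^\sharp)^l\qquad\text{for }l=1,\dots,q.$$

Let $W=(G+G^\top)/\sqrt{2d}$, where $G\in\mathbb R^{d\times d}$ is standard Gaussian. Let $U\in\mathbb R^{d\times k}$ be independent of $W$, with independent $\mathcal N(0,1/d)$ entries. Define

$$M_\lambda=W+U\operatorname{diag}(\lambda)U^\top.$$

A *probe* is a deterministic procedure that adaptively chooses $T$ linearly independent vectors and observes their products with a matrix. Its *transcript* is the list of these products.

**Proposition 5.2.** *Let $R=d^{\delta/100}$ and $k\le R$. Suppose $\lambda,\lambda'\in[0,R]^k$ have equal power sums of degrees $1,\dots,q$. Consider a probe that chooses its vectors from a format of size $s$, where $sT\le d^{1-\delta}$. The total variation distance between its transcripts on $M_\lambda$ and $M_{\lambda'}$ is at most*

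$$C\big(dR^{-q}+e^{-R/2}\big).$$

The proof has three steps. First, every response is nearly orthogonal to everything that $T$ compressed vectors can span, so the probe cannot feed a response back as the power method does. Second, this forces the log-likelihood of the transcript to agree, up to a negligible error, with a symmetric polynomial in $\lambda$. The polynomial remains bounded by $2d$ when $\lambda$ is multiplied by any complex number of modulus at most $R$. Third, its terms of degree at most $q$ coincide for the two spectra, and Schwarz's lemma bounds the rest.

Lemma 5.1 allows $q$ of order $\log d/\log\alpha$, which gives the exponent in Theorem 4.2.

## 6 Conclusion

A method that compresses the perturbation by a polynomial factor must, in the worst case, spend nearly that factor in gradients per sample or use superpolynomially many samples. Any efficient sharpness guarantee for νSAM on fresh samples must therefore use further structure of the loss, such as sharp directions shared between batches. Identifying that structure in neural networks is a natural next step. We also leave open whether Theorem 4.5 holds with convex sample losses.

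# Appendix

## A Proofs for Section 3 (Problem formulation)

*Proof of Lemma 3.2.* We use the sign-pattern bound of Warren (1968) and Pollack & Roy (1993): $m$ real polynomials of degree at most $D$ in $p\le m$ variables realize at most $(CDm/p)^p$ sign vectors in $\{-,0,+\}^m$.

For each of the $T$ vectors, choose one of the maps defining $\mathcal F$. There are at most $2^{sT}$ choices. The vectors then form a matrix $Z\in\mathbb R^{d\times T}$ whose entries are polynomials of degree at most $d$ in $sT$ variables. Where $Z$ has full column rank, the projector onto its range is

$$P=\frac{Z\operatorname{adj}(Z^\top Z)Z^\top}{\det(Z^\top Z)}.$$

Thus $P_{ij}=p_{ij}/p_0\in[-1,1]$, where $p_0>0$ and all degrees are at most $2dT$.

Consider the polynomials $p_{ij}-ld^{-2}p_0$ for all $i,j$ and all integers $|l|\le d^2$. There are at most $3d^4$ of them, so they realize at most $d^{CsT}$ sign vectors. Two projectors with the same sign vector differ by at most $d^{-2}$ in each entry, and hence by at most $1/d$ in operator norm. Keep one projector for each sign vector that occurs. ∎

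## B Proofs for Section 5 (The hard instances)

We use the following Gaussian bound (Davidson & Szarek, 2001). For $p\ge m$, with probability at least $1-2e^{-t^2/2}$, all singular values of a $p\times m$ standard Gaussian matrix lie in

$$[\sqrt p-\sqrt m-t,\ \sqrt p+\sqrt m+t].\tag{5}$$

In particular, for $k\le d^{1/100}$, with probability at least $1-e^{-cd}$,

$$\|W\|_{\rm op}\le3,\qquad\|U^\top U-I\|_{\rm op}\le\tfrac1{10}.\tag{6}$$

### B.1 Matching moments

*Proof of Lemma 5.1.* Let $K=\beta q$. For every polynomial $p$ of degree at most $q$, Lagrange interpolation gives

$$p(K)=\sum_{j=0}^qw_jp(j),\qquad w_j=(-1)^{q-j}\binom Kj\binom{K-j-1}{q-j}.$$

The weights are integers, $w_q>0$, and

$$\sum_j|w_j|\le\sum_j\frac{K^q}{j!(q-j)!}=\frac{(2K)^q}{q!}\le(2e\beta)^q.$$

Let $\lambda^\flat$ contain $w_j$ copies of $j/q$ whenever $w_j>0$. Let $\lambda^\sharp$ contain $\beta$ once, and $|w_j|$ copies of $j/q$ whenever $w_j<0$. Taking $p=1$ shows that the lists have equal length. Taking $p(z)=(z/q)^l$ matches the power sums. ∎

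### B.2 The likelihood of a transcript

For a probe of a symmetric matrix $M$, let $V$ and $V_\perp$ have orthonormal columns spanning the queried subspace and its complement. Let $P=VV^\top$, and define

$$\Pi M=M-(I-P)M(I-P).$$

The map $\Pi$ is an orthogonal projection on symmetric matrices. The transcript determines $V$ and $\Pi M$. We write $\mathbb P_0$ and $\mathbb E_0$ for the law of the transcript when $M=W$ and the corresponding expectation.

**Lemma B.1.** *Fix a symmetric matrix $\Delta$ and a probe, which may stop early. The law of its transcript on $W+\Delta$ has density*

$$\ell_\Delta=\exp\Big(\tfrac d2\langle\Pi M,\Delta\rangle-\tfrac d4\|\Pi\Delta\|_F^2\Big)$$

*with respect to $\mathbb P_0$.*

*Proof.* The density of $W$ is proportional to $\exp(-\frac d4\|W\|_F^2)$, so $W$ is an isotropic Gaussian on symmetric matrices. Each query reveals the projection of $W$ onto one further subspace. That subspace is determined by the past and is orthogonal to what has already been revealed. By induction, given the transcript, $W-\Pi W$ is a centered isotropic Gaussian on $\ker\Pi$ with the original variance.

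The likelihood ratio of the full matrices is $\exp(\frac d2\langle M,\Delta\rangle-\frac d4\|\Delta\|_F^2)$. Its conditional expectation given the transcript is therefore $\ell_\Delta$. ∎

### B.3 Expanding a Gaussian integral

The next lemma approximates the logarithm of a Gaussian integral by a polynomial that stays bounded for complex integrands. The exponent may be large, provided it is small compared with the squared radius of its domain.

**Lemma B.2.** *Let $B\ge m$ and let $J\ge1$ be an integer with $160(J+1)^2B\le\varrho^2$. Let $\Phi$ be holomorphic near the closed ball of radius $\varrho$ in $\mathbb C^m$, with $|\Phi|\le B$ on that ball. There is a polynomial $\mathcal P(\Phi)$ in the derivatives of $\Phi$ at $0$, whose coefficients depend only on $m$ and $J$, such that:*

1. *$|\mathcal P(\Phi)|\le2B$;*
2. *$\mathcal P(\Phi)$ is unchanged when the variables of $\Phi$ are permuted;*
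3. *if $\Phi$ is real at real points and $g\sim\mathcal N(0,I_m)$, then*

$$\Big|e^{-\mathcal P(\Phi)}\,\mathbb E\big[e^{\Phi(g)}\mathbf 1_{\|g\|_2\le\varrho/2}\big]-1\Big|\le e^{B2^{-J}}-1+e^{-\varrho^2/32}.$$

*Proof.* Define $\mathcal D\psi=\frac12\sum_i\big(\partial_i^2\psi+(\partial_i\psi)^2\big)$. For $t\in[0,1]$, set

$$\Psi_{-1}=0,\qquad\Psi_j(t,y)=\Phi(y)+\int_0^t\mathcal D\Psi_{j-1}(t',y)\,dt'.$$

Let $\mathcal P(\Phi)=\Psi_J(1,0)$. This is a polynomial in the derivatives of $\Phi$ at $0$. Claim 2 holds because $\mathcal D$ commutes with permutations of the variables.

Put $h=\varrho/(2J+2)$, and let $\mathcal B_j$ be the complex ball of radius $\varrho-jh$. If $|\psi|\le b$ on $\mathcal B_j$, Cauchy's estimates along complex lines give $\|\nabla\psi\|_2\le b/h$ and $|\partial_i^2\psi|\le2b/h^2$ on $\mathcal B_{j+1}$. Hence, if $|\psi|,|\psi'|\le2B$ on $\mathcal B_j$, then

$$\sup_{\mathcal B_{j+1}}|\mathcal D\psi-\mathcal D\psi'|\le\frac{m+2B}{h^2}\sup_{\mathcal B_j}|\psi-\psi'|\le\frac12\sup_{\mathcal B_j}|\psi-\psi'|.\tag{7}$$

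By induction, $|\Psi_j-\Psi_{j-1}|\le B2^{-j}$ and $|\Psi_j|\le2B$ on $[0,1]\times\mathcal B_j$ for $0\le j\le J$. This proves claim 1. One more application of (7) shows that the residual

$$E=\mathcal D\Psi_J-\partial_t\Psi_J=\mathcal D\Psi_J-\mathcal D\Psi_{J-1}$$

satisfies $|E|\le B2^{-J}$ on $\mathcal B_{J+1}$, which has radius $\varrho/2$.

For claim 3, let $X_t$ be a standard Brownian motion in $\mathbb R^m$. Let $\tau$ be the minimum of $1$ and the first time that $\|X_t\|_2=\varrho/2$. By Itô's formula,

$$\exp\Big(\Psi_J(1-t,X_t)-\int_0^tE(1-t',X_{t'})\,dt'\Big),$$

stopped at $\tau$, is a bounded martingale. Therefore

$$\big|\log\mathbb Ee^{\Psi_J(1-\tau,X_\tau)}-\mathcal P(\Phi)\big|\le B2^{-J}.$$

The variables $e^{\Psi_J(1-\tau,X_\tau)}$ and $e^{\Phi(X_1)}\mathbf 1_{\|X_1\|_2\le\varrho/2}$ lie in $[0,e^{2B}]$ and agree when $\tau=1$. Doob's inequality for $\exp(\|X_t\|_2^2/4)$ gives $\mathbb P(\tau<1)\le2^{m/2}e^{-\varrho^2/16}$. After multiplication by $e^{-\mathcal P(\Phi)}$, their expectations therefore differ by at most $e^{5B-\varrho^2/16}\le e^{-\varrho^2/32}$. ∎

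### B.4 Proof of Proposition 5.2

We may assume $dR^{-q}\le1$. Note that $sT\le dR^{-100}$. Write

$$A=\operatorname{diag}(\lambda),\quad S=V^\top MV,\quad Y=V_\perp^\top MV,\quad a=V^\top U,\quad r=R^{-20}.$$

Call a transcript *good* if $\|S\|_{\rm op}\le r$ and $\|Y^\top Y-I\|_{\rm op}\le r$.

**Step 1: transcripts are good.** We claim that, for $M=M_\lambda$, with probability at least $1-e^{-R}$,

$$\text{the transcript is good and }\|a\|_F\le r/2.\tag{8}$$

First fix a deterministic $V$. Then $V^\top WV$ has the law of a $T\times T$ corner of $W$. The matrices $V_\perp^\top WV$ and $V^\top U$ have independent $\mathcal N(0,1/d)$ entries. Apply (5) with $t=\sqrt dR^{-40}$, treating $V^\top U$ as one column of length $Tk$. Since $\sqrt{Tk/d}\le R^{-49}$, we obtain

$$\|PWP\|_{\rm op},\quad\|PW(I-P)WP-P\|_{\rm op},\quad\|PU\|_F\ \le\ CR^{-40}\tag{9}$$

except with probability $C\exp(-dR^{-80}/2)$.

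We have $dR^{-80}\ge\max\{R^{20}sT,d^{1/5}\}$. A union bound thus gives (9) on the whole net of Lemma 3.2, except with probability $e^{-cd^{1/5}}$. On the event (6), the three quantities in (9) are $C\sqrt k$-Lipschitz in $P$. So (9) extends, with a larger constant, to every subspace that the probe can query.

Finally,

$$S=V^\top WV+aAa^\top,\qquad Y=V_\perp^\top WV+V_\perp^\top UAa^\top.$$

Both added terms have operator norm at most $CR^{-39}$. This proves (8), and the same argument applies to $\lambda'$.

**Step 2: the likelihood.** Let $L_\lambda$ be the density, with respect to $\mathbb P_0$, of the measure

$$\mathbb P_\lambda\big(\text{transcript}\in\cdot\,,\ \|a\|_F\le r/2\big).$$

By Lemma B.1, $L_\lambda=\mathbb E_U[\ell_{UAU^\top}\mathbf 1_{\|a\|_F\le r/2}]$, where the transcript is held fixed. In this expectation, $a$ and $b=V_\perp^\top U$ are independent matrices with independent $\mathcal N(0,1/d)$ entries.

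The factor of $\ell_{UAU^\top}$ involving $b$ is the likelihood ratio for shifting $Y$ by $bAa^\top$. Averaging over $b$ turns it into the likelihood ratio for changing the covariance of each of the $d-T$ rows of $Y$ from $I/d$ to $(I+K)/d$, where $K=aA^2a^\top$. Hence

$$L_\lambda=\mathbb E_a\big[e^{\phi_\lambda(a)}\mathbf 1_{\|a\|_F\le r/2}\big],$$

where

$$\begin{aligned}\phi_\lambda(a)={}&\tfrac d2\operatorname{tr}(SaAa^\top)-\tfrac d4\operatorname{tr}\big((aAa^\top)^2\big)\\&-\tfrac{d-T}2\operatorname{tr}\log(I+K)+\tfrac d2\operatorname{tr}\big(Y^\top YK(I+K)^{-1}\big).\end{aligned}\tag{10}$$

**Step 3: complex arguments.** Fix a good transcript. In (10), allow complex $a$ and $\lambda$ with $\|a\|_F\le r$ and $\|\lambda\|_\infty\le R^2$, keeping transposes unconjugated. The nuclear norms satisfy

$$\|aAa^\top\|_*\le R^2r^2,\qquad\|K\|_*\le R^4r^2<\tfrac12.$$

Expanding in powers of $K$ shows that $\phi_\lambda(a)$ is holomorphic on this domain. It also shows that each derivative in $a$ at $0$ is a polynomial in $\lambda$.

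The terms linear in $K$ nearly cancel. Their sum is

$$\tfrac T2\operatorname{tr}K+\tfrac d2\operatorname{tr}\big((Y^\top Y-I)K\big).$$

The higher powers of $K$ contribute at most $3d\|K\|_*^2$ in modulus. Since $T\le dr$,

$$|\phi_\lambda(a)|\le dR^2r^3+dR^4r^4+dR^4r^3+3dR^8r^4\le dr^2R^{-15}.$$

Apply Lemma B.2 to $\Phi(y)=\phi_\lambda(y/\sqrt d)$ with

$$m=Tk,\qquad\varrho^2=dr^2,\qquad B=\varrho^2R^{-15},\qquad J=\lceil R\rceil.$$

Its hypotheses hold because $m\le dR^{-99}\le B$ and $160(J+1)^2\le R^{15}$.

The resulting $Q(\lambda)=\mathcal P(\Phi)$ is a polynomial in $\lambda$, and $|Q(\lambda)|\le2d$ whenever $\|\lambda\|_\infty\le R^2$. It is symmetric, since permuting $\lambda$ amounts to permuting the columns of $a$. For real $\lambda$, claim 3 of the lemma and $\varrho^2\ge d^{3/5}$ give

$$|\log L_\lambda-Q(\lambda)|\le e^{-R/2}.\tag{11}$$

**Step 4: comparing the spectra.** A homogeneous symmetric polynomial of degree $l$ is a polynomial in the power sums of degrees at most $l$. Therefore $z\mapsto Q(z\lambda)-Q(z\lambda')$ is divisible by $z^{q+1}$. Its modulus is at most $4d$ for $|z|\le R$, so Schwarz's lemma gives

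$$|Q(\lambda)-Q(\lambda')|\le4dR^{-q-1}.$$

Together with (11), this yields $L_\lambda\le(1+\omega)L_{\lambda'}$ on good transcripts, where $\omega=C(dR^{-q}+e^{-R/2})$. For every set $\mathcal A$ of transcripts, (8) now gives

$$\mathbb P_\lambda(\mathcal A)\le e^{-R}+\mathbb E_0[L_\lambda\mathbf 1_{\mathcal A}\mathbf 1_{\rm good}]\le e^{-R}+(1+\omega)\mathbb P_{\lambda'}(\mathcal A).$$

This proves the proposition. ∎

## C Proofs for Section 4 (Complexity analysis)

### C.1 Proof of Theorem 4.2 and Corollary 4.6

**The instances.** We apply Proposition 5.2 with $\delta/2$ in place of $\delta$, so $R=d^{\delta/200}$. In Lemma 5.1 take

$$\beta=\lceil40\alpha\rceil,\qquad q=\big\lfloor\log R/\log(2e\beta)\big\rfloor.\tag{12}$$

Since $\alpha\ge16$, we have $\log(2e\beta)\le3\log\alpha$. If $c$ is small enough, then

$$k,\beta\le R,\qquad q\ge\frac{\log R}{4\log\alpha},\qquad R^{q/2}\ge d.$$

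Let $\mu^\flat$ and $\mu^\sharp$ be the laws of $H=10I+M_\lambda$ for $\lambda=\lambda^\flat$ and $\lambda=\lambda^\sharp$, conditioned on (6). In both cases $H\succeq7I$ and

$$7+0.9\max_j\lambda_j\le\lambda_{\max}(H)\le13+1.1\max_j\lambda_j.\tag{13}$$

The two problems have sample laws $\mu^\flat\otimes\mu^\sharp$ and $\mu^\sharp\otimes\mu^\flat$. Both satisfy Assumption 4.1.

In the first problem, $F(0,0)\le7.5\rho^2$. If $\sin^2\theta\ge1/2$, then (4) with a top eigenvector of $H_2$ gives, for every $x$,

$$F(x,\theta)\ge0.9\beta\rho^2/4\ge9\alpha\rho^2.$$

Thus every $\alpha$-approximate minimizer has $\sin^2\theta<1/2$. In the second problem, every $\alpha$-approximate minimizer has $\sin^2\theta>1/2$. The two output laws of a successful method are therefore at total variation distance at least $1/3$.

**Replacing one matrix at a time.** A run involves $2N$ independent matrices. We pass from the first problem to the second by changing their laws one at a time.

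For one such change, condition on all other matrices and on the method's internal randomness. The weights $x$ and format $\mathcal F$ of the relevant step are then fixed, since they are chosen before the sample is drawn. The output depends on the remaining matrix $H$ only through $Hx$ and $T$ adaptively chosen products $H\varepsilon$ with $\varepsilon\in\mathcal F$.

Add $x$ and the standard basis vectors to $\mathcal F$. This raises its size by at most $\lceil\log_2(d+2)\rceil$. Skip linearly dependent queries, whose answers are already known, and pad with basis vectors. We obtain a probe with $T+1$ queries. The product of its format size and query count is at most $d^{1-\delta/2}$.

The shift $10I$ is known, and conditioning on (6) changes each law by at most $e^{-cd}$. By Proposition 5.2, one replacement changes the output law by at most

$$C(dR^{-q}+e^{-R/2})+2e^{-cd}\le CR^{-q/2}.$$

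It follows that $1/3\le2NCR^{-q/2}$. Hence $N\ge d^{c\log d/\log\alpha}$, after decreasing $c$. This proves Theorem 4.2.

**The corollary.** Kronecker products form a format of size $np$. By (13), the top eigenvalue is at most $15$ under $\mu^\flat$ and at least $36\alpha$ under $\mu^\sharp$. A successful estimator therefore distinguishes these laws with advantage at least $1/3$. With at most $d^{1-\delta}/(np)$ products, the one-matrix bound above limits its advantage to $CR^{-q/2}<1/3$. ∎

### C.2 Proof of Theorem 4.3

Keep $x=0$. At $\theta_1=0$ and $\theta_2=\pi/2$, the gradient in $x$ at perturbation $\varepsilon$ equals $H_1\varepsilon$ and $H_2\varepsilon$, respectively. In each case we construct estimates that, with probability at least $2/3$, satisfy

$$\frac{\Lambda_i^J}{2d}\le Z_i\le2d(2\Lambda_i)^J,\qquad i=1,2.\tag{14}$$

*Case 1.* Partition the coordinates into $\lceil d/s\rceil$ blocks of size at most $s$. Vectors supported on one block form a format of size $s$. By linearity, a dense product costs one query per block. For a matrix layer take the rows as blocks, so that every perturbation has rank at most one.

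Draw $g\sim\mathcal N(0,I_d)$ and compute $Z_i=\|H_i^Jg\|_2$ on a single sample. With probability $1-o(1)$, we have $\|g\|_2\le d$, and $g$ has a component of size at least $1/d$ along a top eigenvector of each $H_i$. This gives (14).

*Case 2.* On each sample, draw independent uniform indices $j_1,\dots,j_J$ and query the corresponding basis vectors. With $j_{J+1}=j_1$, compute

$$d^J\prod_{l=1}^J(H_i)_{j_lj_{l+1}}.$$

This variable is bounded in modulus by $(2d\Lambda_i)^J$. Its mean is $\mathbb E\operatorname{tr}H_i^J\in[\Lambda_i^J,d(2\Lambda_i)^J]$. Let $Z_i$ be its average over $N=100(2d)^{2J}$ samples. By Chebyshev's inequality, the relative error exceeds $1/2$ with probability at most $0.04$. This again gives (14).

In both cases, return $(0,\theta_i)$ for the smaller $Z_i$. By (14),

$$F(0,\theta_i)\le\rho^2\Lambda_i\le2(2d)^{2/J}\rho^2\min\{\Lambda_1,\Lambda_2\}.$$

One of $\cos^2\theta$ and $\sin^2\theta$ is at least $1/2$, so (4) gives $\inf F\ge\frac14\rho^2\min\{\Lambda_1,\Lambda_2\}$. The approximation factor is at most $8(2d)^{2/J}\le\alpha$. ∎

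### C.3 Proof of Theorem 4.5

**The instances.** Let $R=d^{\delta/100}$, so that $T\le nR^{-50}$. Choose $\beta$, $q$ and the two spectra as in (12). Now let $U$ have columns $u_j=\operatorname{vec}(a_jb_j^\top)$, where all $a_j,b_j$ are independent uniform unit vectors in $\mathbb R^n$.

For fixed rank-one unit vectors $u,u'$, the variable $u^\top Wu'$ is centered Gaussian with variance at most $2/d$. It is a multilinear form in four unit vectors of $\mathbb R^n$. Its supremum is at most twice its maximum modulus over $1/8$-nets, each of size at most $17^n$. Thus, for $\gamma=C_0/\sqrt n$ with an absolute constant $C_0$, the supremum is at most $\gamma$ with probability at least $1-e^{-n}$.

Also, for $i\ne j$ we have $|\langle u_i,u_j\rangle|\le n^{-1/4}$ except with probability $2e^{-\sqrt n/2}$. Expanding $\varepsilon$ by its singular value decomposition, we conclude that, except with probability $e^{-R}$,

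$$|\varepsilon^\top W\varepsilon|\le\gamma\|\varepsilon\|_*^2\ \ \text{for all }\varepsilon,\qquad\|U\|_{\rm op}^2\le1.1.\tag{15}$$

Let $\Delta_\lambda=2\gamma U\operatorname{diag}(\lambda)U^\top$. Let $\mu^\flat,\mu^\sharp$ be the laws of $W+\Delta_\lambda$ for the two spectra, conditioned on (15). Form the two problems as in Section C.1. The conditioning is invariant under $W\mapsto-W$, so $\mathbb EH_i\succeq0$. On the unit nuclear ball, each quadratic form is at least $-\gamma$ and attains a value of at least $\gamma$.

In the first problem, $F(0,0)\le1.6\gamma\rho^2$. Suppose $\sin^2\theta\ge1/2$, and apply (4) with the vector $u_j$ of $H_2$ for which $\lambda_j^\sharp=\beta$. Since $\mathbb Ef\ge0$,

$$F(x,\theta)\ge\tfrac12(\beta-1)\gamma\rho^2>1.6\alpha\gamma\rho^2.$$

A successful method therefore distinguishes the two problems. By the replacement argument of Section C.1, it suffices to prove the following. For an arbitrary probe with $T$ queries, the transcripts on the unconditioned matrices $W+\Delta_{\lambda^\flat}$ and $W+\Delta_{\lambda^\sharp}$ are within total variation distance

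$$C\big(R^{-q}+e^{-R/10}\big).\tag{16}$$

**The probe does not locate $U$.** Let $\mathcal E$ be the event $\|V^\top U\|_F^2\le kTR^2/d$. Using $\|U\|_{\rm op}^2\le k$ and $k,\beta\le R$, on $\mathcal E$ we have

$$dR^2\|\Pi\Delta_\lambda\|_F^2\le2dR^2\|\Delta_\lambda V\|_F^2\le8C_0^2R^8T/n\le1.\tag{17}$$

For a uniform unit vector $a\in\mathbb R^n$ and fixed $w$,

$$\mathbb E\langle a,w\rangle^{2l}\le(2l/n)^l\|w\|_2^{2l}.$$

Let $v\in\mathbb R^{n\times n}$ have unit Frobenius norm. Apply this bound first to $a_j$. Then apply it to $b_j$, using Jensen's inequality with the squared singular values of $v$ as weights. This gives $\mathbb E\langle v,u_j\rangle^{2l}\le(2l/n)^{2l}$. Markov's inequality with $l=\lfloor R/(2e)\rfloor$ yields

$$\mathbb P\big(|\langle v,u_j\rangle|>R/n\big)\le e^{-R/4}.$$

When the probe runs on $W$, the matrix $V$ is independent of $U$. A union bound then shows that $\mathcal E$ fails with probability at most $kTe^{-R/4}\le e^{-R/5}$.

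To transfer this bound to $W+\Delta_\lambda$, fix $U$ and stop the probe just before the first query that would violate $\mathcal E$. The stopped transcript determines whether $\mathcal E$ fails, and it always satisfies (17). Its likelihood ratio obeys

$$\mathbb E_0\ell_{\Delta_\lambda}^2=\mathbb E_0\Big[\ell_{2\Delta_\lambda}\exp\big(\tfrac d2\|\Pi\Delta_\lambda\|_F^2\big)\Big]\le e.$$

Cauchy–Schwarz over the transcript and $U$ now gives $\mathbb P_\lambda(\mathcal E^c)\le2e^{-R/10}$ for both spectra.

**Comparing the spectra.** Return to the unstopped probe, and let

$$L_\lambda=\mathbb E_U[\ell_{\Delta_\lambda}\mathbf 1_{\mathcal E}]$$

be the density of its transcript restricted to $\mathcal E$. The exponent of $\ell_{\Delta_\lambda}$ is a polynomial in $\lambda$, and the columns of $U$ are bounded and exchangeable. So, for each transcript, $L_\lambda$ extends to an entire symmetric function of $\lambda$. As in Step 4 of Section B.4, the function

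$$h(z)=L_{z\lambda^\flat}-L_{z\lambda^\sharp}$$

is divisible by $z^{q+1}$.

For $|z|=R$, on $\mathcal E$, inequality (17) gives

$$|\ell_{z\Delta_\lambda}|=\ell_{(\operatorname{Re}z)\Delta_\lambda}\exp\big(\tfrac d4(\operatorname{Im}z)^2\|\Pi\Delta_\lambda\|_F^2\big)\le e\,\ell_{(\operatorname{Re}z)\Delta_\lambda}.$$

The likelihood ratio on the right has expectation one under $\mathbb P_0$, so $\mathbb E_0|h(z)|\le2e$. By Cauchy's formula,

$$\mathbb E_0|h(1)|=\mathbb E_0\bigg|\frac1{2\pi i}\oint_{|z|=R}\frac{h(z)}{z^{q+1}(z-1)}\,dz\bigg|\le\frac{2eR^{-q}}{R-1}.$$

Adding the two probabilities of $\mathcal E^c$ proves (16), and with it the theorem. ∎
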